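\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\title{A Short Proof of the Majorization Condition for Positive\\
Termination of Successive Difference Substitutions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Xu and Yao showed that if the general successive difference substitution
algorithm (KSDS) terminates positively for a form $f$, then, under every
ordering of the variables, each monomial of $f$ with negative coefficient is
majorized by one with positive coefficient. We give a direct proof, for
arbitrary positive weights, which uses only the sign of one coefficient and a
count of linear factors.
\end{abstract}

\section{Introduction}

A form without negative coefficients is nonnegative on the nonnegative orthant.
Successive difference substitution tries to reduce a given form to such forms by
repeatedly permuting the variables and substituting with a triangular matrix
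$$
K_n=\begin{pmatrix}
q_1&q_2&\cdots&q_n\\
   &q_2&\cdots&q_n\\
   &   &\ddots&\vdots\\
0  &   &      &q_n
\end{pmatrix},\qquad q_1,\ldots,q_n>0.
$$
The weights $q_i=1$ give the algorithm SDS of L.~Yang (see [1] and [2]). The
weights $q_i=1/i$ give the algorithm NEWTSDS of Y.~Yao, who proved in [3] that it
succeeds for every form that is positive on the orthant away from the origin.
With arbitrary positive weights the algorithm is called KSDS.

For a nonnegative form, however, KSDS may run forever. J.~Xu and Y.~Yao
[4, Theorem~2] found an obstruction that can be read from the exponents and signs
of the input. The purpose of this note is to give a simpler proof of their
theorem.

\medskip\noindent
\textbf{Main result} (Xu and Yao). If KSDS, with any positive weights,
terminates positively for a form $f$, then under every ordering of the variables
each monomial with negative coefficient in $f$ is majorized by a monomial with
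positive coefficient in $f$.

\medskip
The only earlier proof known to us is the one in [4]. It determines which
monomials arise from a given one under a triangular substitution, and then
computes the exact coefficient, after $m$ substitutions, of a monomial that is
maximal in the majorization order. We follow the same branch of the algorithm as
[4], but observe that a negative contribution to a coefficient has to be offset
by a positive one. The term of $f$ that supplies this positive contribution is
already the majorizing term. Thus no maximal monomial is chosen, no coefficient
is computed, and nothing about majorization is used beyond its definition.

Section~2 recalls the algorithm. Section~3 contains the proof, a comparison with
earlier work, and an example. Section~4 comments on two questions raised in [4].

\section{The general algorithm KSDS}

Let $X=(x_1,\ldots,x_n)^T$. For $\alpha\in\mathbb N^n$, put
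$|\alpha|=\alpha_1+\cdots+\alpha_n$ and
$X^\alpha=x_1^{\alpha_1}\cdots x_n^{\alpha_n}$. Throughout,
$$
f(X)=\sum_{|\alpha|=d}C_\alpha X^\alpha,\qquad C_\alpha\in\mathbb R,
$$
is a form of degree $d$. A monomial \emph{occurs} in a polynomial if its
coefficient there is nonzero. We write $f\in{\rm PSD}$ if $f\ge0$ whenever
$x_1,\ldots,x_n\ge0$. The terminology below is that of [3] and [4].

\medskip\noindent
\textbf{Definition 2.1.} A form $g$ is \emph{trivially positive} if it has no
negative coefficient, and \emph{trivially negative} if $g(1,\ldots,1)<0$.

\medskip\noindent
\textbf{Definition 2.2.} For fixed positive real weights $q_1,\ldots,q_n$, the
\emph{difference substitution set} of a form $g$ is
$$
{\rm SDS}_K(g)=\{\,g(PK_nX)\mid P\text{ is an $n\times n$ permutation matrix}\,\}.
$$

\begin{center}
\begin{tabular}{l}
\hline
\textbf{Algorithm KSDS}\\
\hline
Input: a form $f$.\\
K1: Start with $F=\{f\}$.\\
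K2: Replace $F$ by $\bigcup_{g\in F}{\rm SDS}_K(g)$, and discard its trivially
positive members.\\
\qquad K21: If nothing remains, return ``$f\in{\rm PSD}$''.\\
\qquad K22: If a trivially negative form remains, return
``$f\notin{\rm PSD}$''.\\
\qquad K23: Otherwise repeat K2.\\
\hline
\end{tabular}
\end{center}

\noindent
\textbf{Definition 2.3.} KSDS \emph{terminates positively} for $f$ if it stops at
K21, and \emph{terminates negatively} for $f$ if it stops at K22.

\section{Majorization and the proof of the main result}

We use the order on monomials introduced in [4]. Note that the exponents are not
sorted by size.

\medskip\noindent
\textbf{Definition 3.1.} Let $|\alpha|=|\lambda|$, and let $\sigma$ be a
permutation of $\{1,\ldots,n\}$. Then $X^\alpha$ \emph{majorizes} $X^\lambda$
under the ordering $x_{\sigma(1)},\ldots,x_{\sigma(n)}$ if
$$
\alpha_{\sigma(1)}+\cdots+\alpha_{\sigma(k)}\ \ge\
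\lambda_{\sigma(1)}+\cdots+\lambda_{\sigma(k)}\qquad(1\le k<n).
$$

\medskip\noindent
\textbf{Theorem 1.} Let $q_1,\ldots,q_n>0$, and suppose that KSDS terminates
positively for $f=\sum_{|\alpha|=d}C_\alpha X^\alpha$. Then, for every ordering of
the variables and every $\lambda$ with $C_\lambda<0$, there is an $\alpha$ with
$C_\alpha>0$ such that $X^\alpha$ majorizes $X^\lambda$ under that ordering.

\begin{proof}
Permuting the variables of $f$ does not change ${\rm SDS}_K(f)$, so we may take
the ordering to be $x_1,\ldots,x_n$. The algorithm produces
$f(K_nX),f(K_n^2X),\ldots$ in turn, and cannot stop at K21 until one of these is
discarded. So some $f(K_n^mX)$ is trivially positive. Write
$$
K_n^mX=(L_1,\ldots,L_n)^T,\qquad
f(K_n^mX)=\sum_{|\alpha|=d}C_\alpha L^\alpha,\qquad
L^\alpha=L_1^{\alpha_1}\cdots L_n^{\alpha_n}.
$$
By the shape of $K_n$, each $L_i$ is a nonnegative linear combination of
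$x_i,\ldots,x_n$ in which $x_i$ occurs.

Hence no $L^\alpha$ has a negative coefficient, and $X^\lambda$ occurs in
$L^\lambda$. The summand $C_\lambda L^\lambda$ therefore contributes a negative
amount to the coefficient of $X^\lambda$. Since the total is nonnegative,
$X^\lambda$ also occurs in some $L^\alpha$ with $C_\alpha>0$.

For each $k$, only the first $\alpha_1+\cdots+\alpha_k$ linear factors of this
$L^\alpha$ involve any of $x_1,\ldots,x_k$. Thus
$\lambda_1+\cdots+\lambda_k\le\alpha_1+\cdots+\alpha_k$.
\end{proof}

Let us compare this with the argument in [4]. The choice of the substitutions
$K_n^m$ comes from there. Our last paragraph proves one direction of
[4, Lemma~3.3], a fact also familiar from the theory of Borel-fixed ideals
[5, Section~15.9]. The difference lies in the middle paragraph, which replaces
the order properties [4, Lemma~3.1] and the coefficient formula [4, Theorem~1].
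That formula concerns a monomial majorized by no other monomial of $f$. To reach
a negative monomial that is majorized only by other negative ones, one needs a
further step, left implicit in [4]: pass to a maximal monomial above it and use
transitivity. The sign argument treats all negative monomials alike.

Weighing the positive against the negative contributions to one coefficient is an
old device, and we claim no novelty for it in itself. Compare the necessary
condition of Castle, Powers and Reznick [6] for P\'olya's method, which also
matches each negative monomial with a positive one.

\medskip
As an illustration, take the cyclic form considered in [4]. It can be written as
$$
f=a^2+b^2+c^2-ab-bc-ca,\qquad a=x_1^2x_2,\quad b=x_2^2x_3,\quad c=x_3^2x_1.
$$
Under the ordering $x_1,x_3,x_2$, the first two partial sums of the exponents of
$ca=x_1^3x_3^2x_2$ are $(3,5)$. For $a^2$, $b^2$ and $c^2$ they are $(4,4)$,
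$(0,2)$ and $(2,6)$, so none of these majorizes $ca$. By Theorem~1, KSDS does not
terminate positively for $f$, whatever the positive weights. Nor does it
terminate negatively, because $2f=(a-b)^2+(b-c)^2+(c-a)^2$ takes no negative
value.

\section{Conclusion}

The majorization condition rests on three features of $K_n^m$: it is upper
triangular, its entries are nonnegative, and its diagonal is positive. We close
with comments on the questions in [4, Section~4].

\begin{enumerate}
\item It is conjectured there that KSDS terminates negatively exactly when
$f\notin{\rm PSD}$. This requires a restriction on the weights. Take $n=2$,
$(q_1,q_2)=(1,2)$ and $f=2x_2-x_1$. The two members of ${\rm SDS}_K(f)$ are
$$
f(x_1+2x_2,\,2x_2)=f\qquad\text{and}\qquad f(2x_2,\,x_1+2x_2)=2x_1+2x_2.
$$
So every round ends with $F=\{f\}$. As $f(1,1)=1$, the algorithm never stops,
although $f(1,0)=-1$. For the weights $q_i=1/i$ the conjectured equivalence is a
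theorem of Yao [3]. It would be interesting to determine all weights for which it
holds.

\item A necessary and sufficient condition for positive termination is also asked
for there. Theorem~1 gives only a necessary one, and this note does not settle
that question.
\end{enumerate}

\end{document}
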